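# The Core Sizes of Boolean Tucker Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A real tensor has exactly one minimal Tucker core size, given by the ranks of its unfoldings. Under Boolean arithmetic, a small factor matrix in one mode can force large factor matrices in the others. In this paper we ask which trade-offs between the modes are possible.**

**One restriction is elementary: no dimension of a minimal core exceeds the product of the others. We show that, up to an unavoidable logarithmic factor, there are no further restrictions. After a logarithmic scaling, any finite set of vectors that obey this rule describes the core sizes of a single binary tensor to within a constant factor. We then determine which sets of modes can be compressed together. In particular, there are $n$-by-$n$-by-$n$ binary tensors in which each mode alone can be compressed to $n^{o(1)}$ dimensions, but no two modes can be compressed together even to $n-1$ dimensions.**

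***Keywords*—Boolean tensor factorization; Tucker factorization; multilinear rank; Boolean rank**

## I. Introduction

The Boolean Tucker decomposition, studied by Miettinen [1], represents binary multi-way data by a binary core tensor and one binary factor matrix for each mode. The user must choose the dimensions of the core. With real arithmetic, the choices that allow an exact decomposition are well understood. Each mode can be compressed to the rank of the corresponding unfolding, and all modes can be so compressed at once [2]. The Boolean algorithm of [1] is initialized in the same spirit, by factorizing each unfolding separately. But what can the set of exact Boolean core sizes of a tensor look like?

We give two answers. The first concerns the shape of this set. Call a vector *balanced* if none of its entries exceeds the product of the others. Minimal core sizes are balanced under both arithmetics, and over the reals every balanced vector is the minimal core size of some tensor [3]. We show that one binary tensor can realize an arbitrary finite *set* of balanced vectors, up to a logarithmic scaling and a constant factor (Theorem 4).

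The second answer compares the core to the tensor itself. Suppose that every mode has $n$ indices and can be compressed on its own to $n^{o(1)}$ dimensions. We characterize the families of sets of modes that can be so compressed together. Each such family occurs in an all-or-nothing form, in which the remaining sets of modes cannot be compressed together at all (Theorem 9).

To our knowledge, the strongest earlier examples are those of Draisma, Kushilevitz, and Weinreb [4]. Their 3-way tensors have unfoldings of Boolean rank $O(\log n)$, but any two of their modes can be compressed together to $O(\sqrt n\log n)$ dimensions. With unfoldings of rank $O(\log n)$ we obtain the lower bound $n^{1-\varepsilon}$ (Theorem 7). With unfoldings of rank $n^{o(1)}$ we obtain the largest possible bound, $n$.

All decompositions in this paper are exact. The number of modes $N\ge3$ is fixed, and implied constants may depend on it.

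## II. Background and Basic Definitions

We first fix the notation and then restate the Tucker decomposition as a covering problem, which is the form used in the proofs.

### A. Notation

We write $[n]=\{1,\dots,n\}$, take logarithms in base 2, and compare vectors entry by entry. A *cell* of an $N$-way tensor $\mathcal X$ is a tuple of indices $x=(x_1,\dots,x_N)$, and its value is $\mathcal X(x)$. A *mode-$p$ slice* consists of the cells with a given $x_p$. The unfolding $\boldsymbol X_{(p)}$ has these slices as its rows. The outer product is denoted by $\boxtimes$.

A *box* is a product $a_1\times\dots\times a_N$ of sets of indices, called its *sides*. It is *full* if all of its cells are 1s.

Let $\emptyset\ne S\subsetneq[N]$ and $i=(i_p)_{p\in S}$. Then $\langle i,u\rangle$ denotes the cell with coordinates $i_p$ in the modes of $S$ and with the same coordinate $u$ in every other mode. For a tuple of sets $a=(a_p)_{p\in S}$, the box $\langle a,u\rangle$ has sides $a_p$ in $S$ and $\{u\}$ elsewhere.

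We use two standard Chernoff bounds for a sum of independent indicators. If its mean is at most $\mu$, it is at least $2\mu$ with probability at most $e^{-\mu/3}$. If its mean is at least $\mu$, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

### B. Core Sizes and Joint Ranks

**Definition 1** (Feasible core size). A vector $\boldsymbol r$ of positive integers is *feasible* for a binary tensor $\mathcal X$ if there are a binary $r_1$-by-$\cdots$-by-$r_N$ core $\mathcal G$ and binary factor matrices with columns $\boldsymbol a^{(p)}_1,\dots,\boldsymbol a^{(p)}_{r_p}$ such that

$$\mathcal X=\bigvee_{j_1,\dots,j_N} g_{j_1\dots j_N}\,\boldsymbol a^{(1)}_{j_1}\boxtimes\dots\boxtimes\boldsymbol a^{(N)}_{j_N}.\tag{1}$$

We regard the columns of the $p$th factor matrix as a family $\mathcal A_p$ of sets of indices. The families *cover* $\mathcal X$ if every 1 lies in a full box $a_1\times\dots\times a_N$ with $a_p\in\mathcal A_p$. This happens exactly when some core satisfies (1), since the core can select all full boxes. Hence $\boldsymbol r$ is feasible if and only if there is a cover with $|\mathcal A_p|\le r_p$ for all $p$.

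Two consequences will be used repeatedly. Any family in a cover can be replaced by the family of all singletons. Also, a vector that is feasible for a tensor is feasible for its subtensors.

**Definition 2** (Joint rank). For a nonempty set of modes $\Phi$, the *joint rank* is

$$\operatorname{rank}_\Phi(\mathcal X)=\min_{\boldsymbol r\text{ feasible}}\ \max_{p\in\Phi}r_p .$$

The joint rank is monotone in $\Phi$, and it is at most $n$ if every mode has $n$ indices. For nonzero $\mathcal X$, $\operatorname{rank}_{\{p\}}(\mathcal X)$ is the Boolean rank of $\boldsymbol X_{(p)}$. The real counterpart of the joint rank is simply the largest rank of an unfolding in $\Phi$.

### C. Relations to Other Problems

A cover is a tiling in which the tiles share sides and only the distinct sides are counted. It is also a nondeterministic protocol with simultaneous messages. Player $p$ knows $x_p$ and names a member of $\mathcal A_p$ that contains it, and a referee accepts if the named box is full. Our results therefore describe the possible trade-offs between the players' message lengths.

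## III. Theory

We start with two elementary restrictions. We then construct tensors with prescribed core sizes, and finally tensors with prescribed joint ranks.

### A. Two Restrictions

The first restriction is the Tucker counterpart of the upper bound on the Boolean tensor rank in [1, Theorem 2].

**Proposition 1.** *A feasible vector remains feasible when $r_p$ is replaced by $\prod_{j\ne p}r_j$. Hence every minimal feasible vector is balanced, and*

$$\operatorname{rank}_{[N]}(\mathcal X)\le\operatorname{rank}_\Phi(\mathcal X)^{N-1}\quad\text{whenever }|\Phi|=N-1.\tag{2}$$

*Proof:* Given sides in all modes other than $p$, call the largest mode-$p$ side that forms a full box with them their *completion*. Replace $\mathcal A_p$ by the completions of all tuples from the other families. Every full box of the old cover is contained in a full box of the new one. ∎

**Proposition 2.** *If every unfolding of $\mathcal X$ has Boolean rank at most $L$, then $\operatorname{rank}_{[N]}(\mathcal X)\le2^L$.*

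*Proof:* Each unfolding has at most $2^L$ distinct rows. Partition the indices of each mode into classes with identical slices. The tensor is constant on every product of classes. ∎

### B. Prescribing the Core Sizes

Let $\lambda\ge1$ be an integer, $n=2^\lambda$, and $D=8N(N+1)$. Our building block is a tensor that excludes a given core size while having few 0s in the relevant slices.

**Lemma 3.** *For every nonempty $F\subseteq[N]$ and every $\alpha\in[n]^F$ there is a binary tensor with $n^{O(1)}$ cells such that*

1. *for $p\in F$, every mode-$p$ slice contains at most $D\alpha_p$ zeros, and any two of them differ in all coordinates other than $p$;*
2. *no feasible vector has $r_p\le\lambda\alpha_p$ for all $p\in F$.*

*Proof:* Put

$$w=4N^2Dn,\qquad Q=(\lambda w)^N,\qquad M=(2N+2)Q.$$

Give mode $p$ exactly $\lceil Q/\alpha_p\rceil$ indices if $p\in F$, and $w$ indices otherwise. Every mode has at least $w$ indices. As $N\ge3$, the number of cells is $V\ge(Q/n)w^2\ge2nM$.

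Start from the all-1s tensor and place $M$ zeros one at a time. A cell is forbidden if, for some $p\in F$, its mode-$p$ slice already has $D\alpha_p$ zeros, or has a zero that agrees with the cell in a second coordinate. For a given $p$, the first rule forbids a fraction at most $M/(DQ)=1/(4N)$ of the slices. The second forbids a fraction at most $NDn/w=1/(4N)$ of each slice. Thus at least $V/2$ cells are available at every step, and the number of tensors with the first property is at least

$$\frac{(V/2)^M}{M!}\ge\Big(\frac V{2M}\Big)^M\ge2^{\lambda M}.$$

A tensor that violates the second property has a decomposition with $\lambda\alpha_p$ columns in each mode $p\in F$ and identity matrices in the other modes. The factor matrices in $F$ have at most $2N\lambda Q$ entries in total, and the core has at most $(\lambda w)^N=Q$ entries. There are therefore at most $2^{(2N+1)\lambda Q}<2^{\lambda M}$ such tensors. ∎

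We need polynomially many of these blocks, so covering them one at a time would be far too expensive. The next proof covers all of them with the same sets.

**Theorem 4.** *There is an integer $C$, depending only on $N$, with the following property. Let $n=2^\lambda$, and let $P\subseteq[n]^N$ be any nonempty set of balanced vectors. Then there is a binary tensor $\mathcal X$ with $n^{O(1)}$ cells such that*

1. *every feasible $\boldsymbol r$ satisfies $\boldsymbol r\ge\lambda\boldsymbol s$ for some $\boldsymbol s\in P$;*
2. *$C\lambda\boldsymbol s$ is feasible for every $\boldsymbol s\in P$.*

*Proof:* Call a pair $(F,\alpha)$ as in Lemma 3 an *obstacle* if for every $\boldsymbol s\in P$ there is a mode $p\in F$ with $\alpha_p\le s_p$. There are between $1$ and $(n+1)^N$ obstacles. Place their tensors from Lemma 3 as diagonal blocks, on disjoint indices in every mode. Fill all remaining cells with 1s. This is $\mathcal X$.

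For the first claim, suppose that $\boldsymbol r$ is feasible but $\boldsymbol r\not\ge\lambda\boldsymbol s$ for all $\boldsymbol s\in P$. Let $F=\{p:r_p<\lambda n\}$, and let $\alpha_p=\lfloor r_p/\lambda\rfloor+1\in[n]$ for $p\in F$. Each $\boldsymbol s\in P$ has a mode $p$ with $r_p<\lambda s_p$, and then $p\in F$ and $\alpha_p\le s_p$. So $(F,\alpha)$ is an obstacle. But $\boldsymbol r$ is feasible for its block and $r_p\le\lambda\alpha_p$ on $F$, contradicting Lemma 3.

For the second claim, fix $\boldsymbol s\in P$. We first cover the cells outside the blocks. Number the blocks using $O(\lambda)$ bits. In each mode take the whole index set and, for each bit and each of its two values, the set of indices whose block number has that value. A cell outside the blocks has two coordinates whose block numbers differ in some bit. The two corresponding sets, together with the whole index sets in the other modes, form a full box containing the cell.

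Assign each 1 in the block of $(F,\alpha)$ to a mode $p\in F$ with $\alpha_p\le s_p$. We now cover all 1s assigned to a given $p$, in all blocks at once. Choose integers $1\le s'_j\le s_j$, for $j\ne p$, with

$$s_p\le\prod_{j\ne p}s'_j\le2s_p.$$

This is possible because $\boldsymbol s$ is balanced, and lowering an entry larger than 1 by one at most halves the product.

Let $c=2(N+D)$. In each mode $j\ne p$, color the indices independently and uniformly with $cs'_j$ colors, and add the color classes to $\mathcal A_j$. Add to $\mathcal A_p$ the completions of all tuples of color classes. There are at most $2c^{N-1}s_p$ such tuples.

A cell $x$ assigned to $p$ is now covered, unless some zero in its mode-$p$ slice has the same colors as $x$ in all other modes. This slice has at most $Ds_p$ zeros. By Lemma 3, at most $N-1$ of them agree with $x$ in a second coordinate. Each of these differs from $x$ somewhere, so it matches the colors of $x$ with probability at most $1/c$. Each remaining zero matches with probability at most $1/(c^{N-1}s_p)$. Hence $x$ is missed with probability at most $(N+D)/c=1/2$.

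There are $2^{O(\lambda)}$ cells, so $O(\lambda)$ independent colorings cover all cells assigned to $p$ with positive probability. Doing this for every $p$ leaves $O(\lambda s_j)$ sets in each $\mathcal A_j$. ∎

For example, let $N=3$, let $\lambda$ be even, and let $P$ consist of the permutations of $(\sqrt n,\sqrt n,n)$. The resulting tensor has three differently oriented cores with $O(n^2\lambda^3)$ cells. Yet every cubical core has at least $n^3\lambda^3$ cells, so one cannot interpolate between feasible sizes on the logarithmic scale.

The factor $\lambda$ has the best possible order. Let $P$ consist of the permutations of $(1,n,\dots,n)$. Suppose that $L\boldsymbol s$ is feasible for all $\boldsymbol s\in P$, and that every feasible vector is at least some $\boldsymbol s\in P$. Then Proposition 2 gives $L\ge\log n$.

### C. Prescribing the Joint Ranks

The tensors of Theorem 4 are polynomially larger than their cores. From here on, $n$ is any sufficiently large integer, and every mode has exactly $n$ indices.

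**Definition 3** (Pattern). A *pattern* is a family $\Delta$ of subsets of $[N]$ that is closed under taking subsets, contains all singletons, and contains no set of size $N-1$.

Consider any sequence of tensors whose unfoldings have Boolean rank $n^{o(1)}$. By (2), the sets of modes with joint rank $n^{o(1)}$, together with $\emptyset$, either form a pattern or comprise all subsets of $[N]$. The all-1s tensors realize the latter case. We will realize every pattern.

Fix a pattern $\Delta$. Let $\Gamma$ be the family of minimal sets outside $\Delta$, and let $m=|\Gamma|$. Every $F\in\Gamma$ has $2\le|F|\le N-1$. By monotonicity, it suffices to prove lower bounds for these sets. Put $\gamma=1/(4N+4)$. We first construct a set of 0s over a small alphabet.

**Lemma 5.** *For all sufficiently large $q$ there is a set $R\subseteq[q]^N$ with the following properties.*

- **(R1)** *For $\Phi\in\Delta$, at most $4m$ elements of $R$ have any given coordinates outside $\Phi$.*
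- **(R2)** *At most $2m\sqrt q$ elements of $R$ have a given symbol in a given coordinate.*
- **(R3)** *Let $F\in\Gamma$, and let $B=(B_p)_{p\in F}$ be subsets of $[q]$ of size at least $q^{1-\gamma}$. Then $\langle B,v\rangle$ is disjoint from $R$ for fewer than $q^{1-\gamma}$ symbols $v$.*

*Proof:* Include each tuple $e=(e_0,\dots,e_N)\in[q]^{N+1}$ in a set $E$ independently with probability $q^{1/2-N}$. With probability tending to 1, the following three statements hold.

First, at most four tuples of $E$ have given symbols in two given coordinates. The expected number is $q^{-1/2}$, so five occur with probability at most $q^{-5/2}$, and there are $O(q^2)$ choices.

Second, at most $2\sqrt q$ tuples have a given symbol in a given coordinate. This follows from the Chernoff bound, as the expected number is $\sqrt q$.

Third, $E$ meets every product of $N+1$ sets of size at least $q^{1-\gamma}$. Such a product has at least $q^{N+3/4}$ tuples and is missed with probability at most $\exp(-q^{5/4})$. There are at most $2^{(N+1)q}$ products.

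Fix such an $E$ and put

$$R=\big\{\langle(e_p)_{p\in F},e_0\rangle: e\in E,\ F\in\Gamma\big\}.$$

If $\Phi\in\Delta$ and $F\in\Gamma$, there is a mode $p\in F\setminus\Phi$. Since $|\Phi|\le N-2$, there is also a second mode outside $\Phi$. These two modes read different coordinates of $e$, so the first statement gives (R1). The second statement gives (R2). For (R3), suppose that there are at least $q^{1-\gamma}$ such symbols $v$. Use them in coordinate 0, use $B_p$ for $p\in F$, and use $[q]$ elsewhere. This product misses $E$, contradicting the third statement. ∎

Next we label the indices with random words over this alphabet. Property (Y3) below says that a small number of large sides can serve only a few indices of the other modes.

**Lemma 6.** *Let $q$ be an integer with $2^{\sqrt{\log n}}\le q\le\sqrt n$, and put*

$$k=\Big\lceil\frac{4N\log n}{\gamma\log q}\Big\rceil,\qquad t=Nqk.$$

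*There is an $n$-by-$\cdots$-by-$n$ binary tensor $\mathcal Y$ with the following properties.*

- **(Y1)** *$\operatorname{rank}_\Phi(\mathcal Y)\le2^{O(k)}\log n$ for every nonempty $\Phi\in\Delta$.*
- **(Y2)** *For $F\in\Gamma$ and $i\in[n]^F$, the cell $\langle i,u\rangle$ is a 1 for at least $n/2$ indices $u$.*
- **(Y3)** *Let $F\in\Gamma$ and $h\in[n]$. For $p\in F$, let $\mathcal B_p$ be a family of at most $h$ subsets of $[n]$, each of size at least $t$. Then fewer than $th$ indices $u$ admit a full box $\langle a,u\rangle$ with $a_p\in\mathcal B_p$ for all $p\in F$.*

*Proof:* Give the indices $u\in[n]$ independent uniform words $\varphi(u)=(\varphi_1(u),\dots,\varphi_k(u))\in[q]^k$. For a cell $x$, write $\varphi_l(x)=(\varphi_l(x_1),\dots,\varphi_l(x_N))$. With $R$ from Lemma 5, define

$$\mathcal Y(x)=1\iff\varphi_l(x)\notin R\text{ for all }l\in[k].$$

Notice that $k=O(\sqrt{\log n})$ and

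$$q^{-\gamma k/(2N)}\le n^{-2}.\tag{3}$$

We show that (Y1) always holds, and that (Y2) and (Y3) hold with probability tending to 1.

*Property (Y1).* Use singletons in the modes outside $\Phi$. For a cell $x$ with $\mathcal Y(x)=1$, a mode $p\in\Phi$, and a position $l$, let

$$T_{p,l}=\{y_p: y\in R\text{ agrees with }\varphi_l(x)\text{ outside }\Phi\}\setminus\{\varphi_l(x_p)\}.$$

By (R1), $|T_{p,l}|\le4m$. Say that a set $a$ *protects* $(x,p)$ if $x_p\in a$ and $\varphi_l(a)\cap T_{p,l}=\emptyset$ for all $l$.

Take a protecting side in every mode of $\Phi$, and the singletons of $x$ elsewhere. This box is full. Indeed, suppose that a cell $x'$ in it has $\varphi_l(x')\in R$. Then $\varphi_l(x')$ agrees with $\varphi_l(x)$ outside $\Phi$, and protection forces it to agree inside $\Phi$ as well. This contradicts $\mathcal Y(x)=1$.

Now choose independent uniform subsets $H_1,\dots,H_k$ of $[q]$. The set $\{u:\varphi_l(u)\in H_l\text{ for all }l\}$ protects a given pair with probability at least $2^{-(4m+1)k}$. There are at most $Nn^N$ pairs, so some family of $O(2^{(4m+1)k}\log n)$ such sets protects them all.

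*Property (Y2).* By the Chernoff bound, with probability tending to 1 no symbol occurs in a given position of more than $2n/q$ words. Fix $p\in F$ and a mode $j\notin F$. If $\langle i,u\rangle$ is a 0, then for some $l$ an element of $R$ has $\varphi_l(i_p)$ in coordinate $p$ and $\varphi_l(u)$ in coordinate $j$. By (R2), this happens for at most $k\cdot2m\sqrt q\cdot2n/q\le n/2$ indices $u$.

*Property (Y3).* A *profile* is a $k$-tuple of subsets of $[q]$, so there are $2^{qk}$ profiles. A profile is *wide* if at most $k/(2N)$ of its sets have size less than $q^{1-\gamma}$. The profile of $a\subseteq[n]$ is $(\varphi_1(a),\dots,\varphi_k(a))$.

Fix a profile that is not wide. By (3), a random word lies in the product of its sets with probability at most $n^{-2}$. Therefore every set of at least $t$ indices has a wide profile, except with probability at most $2^{qk}n^tn^{-2t}\le(2/n)^t$.

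Next, before drawing the words, fix one wide profile $(B_{p,1},\dots,B_{p,k})$ for each $p\in F$. Say that a word $v$ *escapes* this tuple of profiles if $\langle(B_{p,l})_{p\in F},v_l\rangle$ is disjoint from $R$ for every $l$. In at least $k/2$ positions $l$, all the sets $B_{p,l}$ have size at least $q^{1-\gamma}$. By (R3) and (3), a random word escapes with probability at most $q^{-\gamma k/2}\le n^{-2N}$.

Now fix a list of $h$ wide profiles for each $p\in F$, allowing repetitions. These lists give at most $n^N$ tuples, so a random word escapes some tuple with probability at most $n^{-2}$. The probability that at least $th$ of the $n$ words do so is at most $n^{th}n^{-2th}=n^{-th}$. There are at most $2^{qkhN}=2^{th}$ choices of lists. Summing over all lists, all $h$, and all $F$ gives a failure probability of at most

$$m\sum_{h\ge1}(2/n)^{th}=o(1).$$

If $\langle a,u\rangle$ is full, then $\varphi(u)$ escapes the profiles of the sets $a_p$. This proves (Y3). ∎

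This already separates the joint ranks exponentially.

**Theorem 7.** *Fix a pattern $\Delta$ and $0<\varepsilon<1$. For all sufficiently large $n$ there is an $n$-by-$\cdots$-by-$n$ binary tensor whose joint rank is $O_\varepsilon(\log n)$ for every nonempty $\Phi\in\Delta$, and at least $n^{1-\varepsilon}$ for every $\Phi\notin\Delta$.*

*Proof:* Apply Lemma 6 with $q=\lfloor n^{\varepsilon/2}\rfloor$. Then $k=O(1/\varepsilon)$, and (Y1) gives the upper bound.

Put $h=\lfloor n/(2t)\rfloor\ge n^{1-\varepsilon}$. Suppose that a cover has at most $h$ sets in each mode of some $F\in\Gamma$. In each such mode, the sets of size less than $t$ contain fewer than $n$ indices in total. Choose $i_p$ outside all of them. By (Y2), at least $n/2\ge th$ cells $\langle i,u\rangle$ must be covered. Every box that covers one has sides of size at least $t$ in $F$, contradicting (Y3). ∎

By Proposition 2, the order $\log n$ is optimal here.

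### D. Modes That Cannot Be Compressed Together

The last proof loses a factor of order $t$, for two reasons. Property (Y3) says nothing about small sides, and it allows $h$ large sides to serve nearly $th$ indices. We remove both losses by deleting most of the 1s with a mask that has a small core of its own.

Let $q=\lceil2^{\sqrt{\log n}}\rceil$, and fix $\mathcal Y$, $k$, and $t$ from Lemma 6. Put $d=\lceil\log n\rceil$. Choose a prime $K$ and define $h$ by

$$8(N+1)td\le K\le16(N+1)td,\qquad h=\lfloor2dn/K^2\rfloor.$$

Then $K=2^{O(\sqrt{\log n})}$, $1\le h\le n$, and

$$(N+1)th\le n/(4K).\tag{4}$$

**Lemma 8.** *There is an $n$-by-$\cdots$-by-$n$ binary tensor $\mathcal W$ with the following properties.*

- **(W1)** *$\operatorname{rank}_{[N]}(\mathcal W)\le K^{N+1}$.*
- **(W2)** *For $F\in\Gamma$ and $i\in[n]^F$, the cell $\langle i,u\rangle$ is a 1 of both $\mathcal Y$ and $\mathcal W$ for at least $n/(4K)$ indices $u$.*
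- **(W3)** *Let $\emptyset\ne S\subsetneq[N]$, and let $i,i'\in[n]^S$ differ in exactly one coordinate. Then $\langle i,u\rangle$ and $\langle i',u\rangle$ are both 1s of $\mathcal W$ for at most $h$ indices $u$.*

*Proof:* As $K^d\ge n$, there are distinct polynomials $f_1,\dots,f_n$ over $\mathbb F_K$ of degree at most $d$ and with constant term zero. For every mode $p$ and index $u$, draw a seed $\xi_p(u)$ and a shift $g_p(u)$ independently and uniformly from $\mathbb F_K$. Define

$$\sigma(x)=\sum_{p=1}^N\Big(g_p(x_p)+\sum_{j\ne p}f_{x_p}\big(\xi_j(x_j)\big)\Big),$$

and let $\mathcal W(x)=1$ exactly when $\sigma(x)=0$.

For $z\in\mathbb F_K^N$ and $v\in\mathbb F_K$, put

$$a_p(z,v)=\Big\{u:\ \xi_p(u)=z_p,\ \ g_p(u)+\sum_{j\ne p}f_u(z_j)=v\Big\}.$$

Every cell lies in a box $a_1(z,v_1)\times\dots\times a_N(z,v_N)$, and on this box $\sigma$ is constantly $v_1+\dots+v_N$. This proves (W1).

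For the other properties, fix $S$ and $i\in[n]^S$, and condition on all seeds and shifts of the modes in $S$. Events that concern different indices $u$ then depend on disjoint sets of variables, so they are independent. Fix a mode $j\notin S$. The shift $g_j(u)$ makes $\sigma(\langle i,u\rangle)$ uniform, given all other variables. For $S=F$, property (Y2) shows that the count in (W2) has mean at least $n/(2K)$. It falls below $n/(4K)$ with probability at most $e^{-n/(16K)}$.

Suppose that $i'$ differs from $i$ only in mode $p$. The difference $\sigma(\langle i,u\rangle)-\sigma(\langle i',u\rangle)$ does not depend on $g_j(u)$. As a function of $\xi_j(u)$, it equals $f_{i_p}-f_{i'_p}$ plus a constant. This is a nonconstant polynomial of degree at most $d$, so it vanishes with probability at most $d/K$. Both cells are therefore 1s with probability at most $d/K^2$. The count in (W3) exceeds $h$ with probability at most $e^{-dn/(3K^2)}$.

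There are $n^{O(1)}$ counts and $K=n^{o(1)}$, so some choice satisfies all the requirements. ∎

**Theorem 9.** *For every pattern $\Delta$ and all sufficiently large $n$, there is an $n$-by-$\cdots$-by-$n$ binary tensor $\mathcal X$ such that, for every nonempty $\Phi\subseteq[N]$,*

$$\operatorname{rank}_\Phi(\mathcal X)\le2^{O(\sqrt{\log n})}\ \text{ if }\Phi\in\Delta,\qquad\operatorname{rank}_\Phi(\mathcal X)=n\ \text{ if }\Phi\notin\Delta.$$

*Proof:* Let $\mathcal X$ be the element-wise product of $\mathcal Y$ and $\mathcal W$. Given covers of $\mathcal Y$ and $\mathcal W$, the pairwise intersections of their sets in each mode cover $\mathcal X$. So (Y1) and (W1) give the upper bound.

For the lower bound, let $F\in\Gamma$, and suppose that a cover of $\mathcal X$ has $|\mathcal A_p|<n$ for every $p\in F$. For such $p$,

$$\sum_{i\in[n]}\ \sum_{a\in\mathcal A_p:\,i\in a}\frac1{|a|}\le|\mathcal A_p|<n.$$

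Hence there is an index $i_p$ for which the inner sum is less than 1. Consequently,

$$\text{for every }b\ge1,\text{ fewer than }b\text{ sets of }\mathcal A_p\text{ of size at most }b\text{ contain }i_p.\tag{5}$$

In particular, every set of $\mathcal A_p$ that contains $i_p$ has at least two elements.

Let $i=(i_p)_{p\in F}$, and let $U$ be the set of indices $u$ for which $\langle i,u\rangle$ is a 1 of $\mathcal X$. By (W2), $|U|\ge n/(4K)$. For each $u\in U$, choose a full box of the cover that contains this cell, and shrink its sides outside $F$ to $\{u\}$. We obtain a box $\langle a,u\rangle$ with $i_p\in a_p\in\mathcal A_p$ that is full in both $\mathcal Y$ and $\mathcal W$.

Every side $a_p$ of this box has size at most $h$. To see this, take another mode $j\in F$, which exists because $|F|\ge2$. Choose two elements of $a_j$, and fix the coordinates other than $p$ and $j$ inside the box. Then apply (W3) with $S=[N]\setminus\{p\}$.

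We now count $U$ in two parts. First consider the indices $u$ whose box has a side $a_p$, $p\in F$, of size less than $t$. By (5), fewer than $Nt$ pairs $(p,a_p)$ can occur. For each pair, fix an element of $a_p$ other than $i_p$, and let $i'$ be $i$ with this element in mode $p$. Whenever the pair is used for $u$, both $\langle i,u\rangle$ and $\langle i',u\rangle$ are 1s of $\mathcal W$. By (W3), the pair is used for at most $h$ indices. So the first part has fewer than $Nth$ elements.

For the remaining indices, all sides in $F$ have size between $t$ and $h$. By (5), fewer than $h$ such sets contain $i_p$ in each mode. By (Y3), the second part has fewer than $th$ elements.

Altogether $|U|<(N+1)th\le n/(4K)$ by (4), a contradiction. ∎

The smallest pattern gives a tensor whose minimal cores can be listed exactly.

**Corollary 10.** *For all sufficiently large $n$ there is an $n$-by-$n$-by-$n$ binary tensor whose unfoldings have Boolean ranks $\rho_1,\rho_2,\rho_3\le2^{O(\sqrt{\log n})}$ and whose minimal feasible vectors are exactly*

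$$(\rho_1,n,n),\qquad(n,\rho_2,n),\qquad(n,n,\rho_3).$$

*Proof:* Let $\Delta$ consist of the sets of size at most one. The three vectors are feasible, with identity matrices in two modes. Every feasible vector has $r_p\ge\rho_p$ for all $p$, and by Theorem 9 at most one of its entries is less than $n$. ∎

## IV. Related Work

Boolean Tucker models appeared in psychometrics as Tucker3 hierarchical classes models [5]. Miettinen [1] studied them in data mining and proved that finding a least-error decomposition is NP-hard. Erdős and Miettinen [6] select the core size using the minimum description length principle.

Over the reals, the ranks of the unfoldings give the unique minimal core size [2]. Carlini and Kleppe [3] showed that the balanced vectors are exactly the ones that occur. For nonnegative tensors, Alexandrov et al. [7] showed with a small example that minimal cones for the separate modes need not be compatible.

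The closest work is that of Draisma, Kushilevitz, and Weinreb [4, Section 4.1] on communication complexity. They consider $n$-by-$n$-by-$n$ tensors whose 0s form a Latin square. The unfoldings have Boolean rank $O(\log n)$, and a counting argument shows that some of these tensors have Boolean tensor rank at least $n/12$. They do not discuss Tucker cores, but the same count gives tensors with $\operatorname{rank}_{\{1,2\}}=\Omega(\sqrt n)$ and with $\operatorname{rank}_{[3]}=\Omega(n^{2/3})$. Latin squares cannot give much more. Random colorings, as in the proof of Theorem 4, attain both bounds for every Latin square up to a factor $O(\log n)$. Our Lemma 3 adapts their counting argument to sparse sets of 0s in modes of unequal sizes.

Several of our other tools are standard. The proof of (Y1) extends the logarithmic cover of the complement of an identity matrix [8], and uses the fact that fractional covers make products cheap [9]. The wideness of profiles is a list-recovery property of random codes (cf. [10]). The union bound over profiles is an Occam's razor argument [11], and the mask is built from universal hashing [12].

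## V. Conclusions

We have described the possible sets of Boolean Tucker core sizes up to a logarithmic factor, and shown that this factor is necessary. We have also characterized which sets of modes can be compressed together when each mode can be compressed alone. Optimal factorizations of the unfoldings can thus be tiny even when no exact decomposition reduces two modes.

Our constructions are probabilistic, and our lower bounds concern exact decompositions only. It remains open how large the least error must be for the excluded core sizes. It is also open whether $2^{O(\sqrt{\log n})}$ in Theorem 9 can be replaced by a power of $\log n$. By Proposition 2, it cannot be replaced by anything less than $\log n$.
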